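\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}

\title{\bf Minimax Testing for Alphas in Conditional Factor Models Given the Factor Path: Beyond the Maximum and the Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small the time-averaged alphas of $N$ assets can be and still be detected from $T$ periods, when alphas and betas vary over time. Level and power are taken conditionally on a nondegenerate factor path. The coefficients are H\"older of order $r>0$ with constant $K$, the errors are serially independent with covariance at most $\sigma^2\bm I_N$, and $\log N=o(T^{1/(4r+4)})$. If at most $s$ average alphas are nonzero, the squared minimax separation in Euclidean norm is, up to constants,
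\[
\frac{\sigma^2s}{T}\,\min_{k=1,2,\dots}\left\{k\Big(\frac{\sqrt N}{s}\Big)^{1/k}+\tau^2\Big(\frac Ns\Big)^{1/k}\right\},
\qquad \tau=\frac K\sigma\,T^{1/2-r}.
\]
This rate has infinitely many phase transitions. It is attained by one test, which uses $r$, $K$ and $\sigma$ but not $s$. In an explicit range of $(s,\tau)$, every combination of the usual maximum-type and sum-type statistics misses the rate by a power of $N$, however it is calibrated. The same is true, in a range depending on the degree, of a maximum combined with power sums of a linear score up to any fixed degree.
\end{abstract}

\noindent{\it Keywords:} Alpha tests, Conditional factor model, Detection boundary, Moment matching, Sparse alternatives

\section{Introduction}

A factor model prices a set of assets when their alphas vanish. For a few portfolios, the standard test of this restriction is that of \citet{GRS}. For large cross-sections, two kinds of statistics are in common use. Sum-type statistics respond to many small alphas \citep{PY}, and maximum-type statistics respond to a few large ones \citep{FLLM}. With constant loadings and independent Gaussian errors, the better of the two is within a logarithmic factor of the detection boundary at every sparsity level, as one can read from the rates of \citet{CCT}. This gives a good reason to combine them.

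When loadings change over time, the usual approach is to model alphas and betas as smooth functions of time and to test the time average of each alpha \citep{LY,AK}. In high dimensions, \citet{MLST} built a sum-type test on spline residuals. \citet{MFW} added a maximum-type test and combined the two by Fisher's method. Recent extensions use spatial signs \citep{ZW} or allow serially dependent errors \citep{FMW}. Both \citet{MFW} and \citet{FMW} assume smoothness $r>3/2$, together with growth conditions that make the spline bias negligible.

The two statistics of \citet{MFW} tolerate this bias unequally. With $L$ basis functions and a well-conditioned error covariance, their maximum requires $TL^{-2r}\to0$, whereas their sum requires $\sqrt N\,TL^{-2r}\to0$. Between these conditions, the bias is small for each asset and large in the aggregate. What is the best test there? In particular, is it still enough to combine the maximum with the sum, after adjusting their critical values?

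We show that in general it is not, and we find the optimal rate for all $r>0$ and all sparsity levels. Our setting is conditional on the factor path, with serially independent errors and $\log N=o(T^{1/(4r+4)})$. Time variation leaves each average alpha undetermined by about $\tau=KT^{1/2-r}/\sigma$ standard errors. The resulting small errors can imitate the low-order cross-sectional moments of a sparse signal, and an optimal test uses the first moment that they cannot imitate. Every even order occurs. The upper bound needs only two moments of the errors, and the lower bound already holds for independent Gaussian errors. As an example, let $N=T$, $r=5/8$ and $K\asymp\sigma\asymp1$, and let $N^{3/4}$ assets be mispriced. A fourth-order statistic then detects alphas of size $T^{-9/16}$, which is optimal. No combination of the maximum and the sum detects alphas below order $T^{-1/2}$.

The closest mathematical work concerns Gaussian means. \citet{CCT} obtained the sparse detection rate without bias, which is our case $\tau=0$. \citet{Ingster} and \citet{Kania} test a small $\ell_p$ ball against the complement of a larger one, and the latter show that the chi-squared statistic can be suboptimal for that purpose. Here the tolerance is in the supremum norm and the signal is sparse. To our knowledge the resulting rate is new even for Gaussian means. \citet{CV} found that an unknown variance can force the use of fourth moments. Statistics of even order were developed for mean testing by \citet{He}, and for alphas with constant loadings by \citet{ZMF}. Their motivation is power against moderately sparse signals. We give a setting in which high orders are necessary for the minimax rate.

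We also borrow several tools. Moment-matching priors follow \citet{CL} and \citet{WY}. Our estimators use the difference estimator of survey sampling \citep{SSW} and the median of means \citep{NY}. Conditioning on the design and allowing for the worst-case smoothing bias follows \citet{AKo}, who treat a single average treatment effect.

Section \ref{sec:test} sets up the model, constructs the test and bounds its errors. Section \ref{sec:bound} gives the matching lower bound, the phase transitions and the limits of maximum-type and sum-type tests. Section \ref{sec:conc} concludes, and the Appendix contains the proofs.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and supremum norms, and $\|\cdot\|_0$ for the number of nonzero entries. For symmetric matrices, $\bm A\preceq\bm B$ means that $\bm B-\bm A$ is positive semidefinite. The Kronecker product is $\otimes$, and $\Delta_x$ is the unit mass at $x$. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

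\section{The Product-type Test}\label{sec:test}

\subsection{Econometric Framework and Split-sample Estimation}

The excess return of asset $i$ at date $t$ is
\begin{equation}\label{model}
R_{it}=\alpha_i(t/T)+\bm\beta_i(t/T)'\bm f_t+e_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
\end{equation}
where $N\ge2$ and $\bm f_t\in\mathbb R^d$ is observed, with $d\ge1$ fixed. Put $\bm x_t=(1,\bm f_t')'$, $\bm e_t=(e_{1t},\dots,e_{Nt})'$ and $\bm R_{i\cdot}=(R_{i1},\dots,R_{iT})'$. As in \citet{MFW}, the hypothesis is
\[
H_0:\bm\delta=\bm0,\qquad\text{where }\delta_i=T^{-1}\sum_{t=1}^T\alpha_i(t/T).
\]

Except in Proposition \ref{P:design}, all probabilities are conditional on the factor path, which we treat as fixed. Equivalently, the coefficient functions may depend on that path in any way. This matters for the lower bounds, whose least favorable loadings do depend on it. Our upper bound also applies when the loadings are nonrandom and errors of the test are averaged over factor paths. We do not claim the lower bounds for that weaker requirement.

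Fix a level $\gamma\in(0,1/2)$ and constants $r,F,c_0,C_0>0$. Let
\[
q=\lceil r\rceil-1,\qquad D=2\lceil\log(8N/\gamma)\rceil,\qquad \ell=T^{1/(2r+2)},\qquad \bm p(u)=(1,u,\dots,u^q)'.
\]
A date $t$ is \emph{retained} if $\|\bm f_t\|\le F$. For an interval $I$ of dates and $t\in I$, put $\bm p_{t,I}=\bm p((t-\min I)/|I|)$ and $\bm z_{t,I}=\bm x_t\otimes\bm p_{t,I}$. Let $\bm H(I,m,l)$ be the sum of $\bm z_{t,I}\bm z_{t,I}'$ over the retained $t\in I$ with $t\equiv l \pmod m$. The triple $(I,m,l)$ is \emph{regular} if
\[
\lambda_{\min}\{\bm H(I,m,l)\}\ge c_0|I|/m .
\]

\begin{assumption}\label{A1}
Each function $g$ among $\alpha_i$ and the components of $\bm\beta_i$ satisfies $|g^{(q)}(u)-g^{(q)}(v)|\le K|u-v|^{r-q}$ for $u,v\in[0,1]$.
\end{assumption}

\begin{assumption}\label{A2}
The vectors $\bm e_1,\dots,\bm e_T$ are independent and centered, with $\cov(\bm e_t)\preceq\sigma^2\bm I_N$.
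\end{assumption}

\begin{assumption}\label{A3}
(i) $D^{4r+4}\le T$.
(ii) There is a partition $\mathcal I$ of $\{1,\dots,T\}$ into intervals such that every $(I,2,1)$ is regular and $\sum_{I\in\mathcal I}|I|^{1+r}\le C_0T$.
(iii) There is a partition $\mathcal G$ of $\{1,\dots,T\}$ into intervals with $\ell\le|G|\le3\ell$ such that $(G,2D,2j)$ is regular for all $G\in\mathcal G$ and $1\le j\le D$.
\end{assumption}

Assumption \ref{A1} is the smoothness condition of \citet{MFW}, without the restriction $r>3/2$. Assumption \ref{A2} allows heavy tails, time-varying variances and any cross-sectional dependence that respects the covariance bound. The numbers $K\ge0$ and $\sigma>0$ may depend on $N$ and $T$. Assumption \ref{A3} says that the factors vary enough locally. It involves only observed quantities, and it holds for the usual kinds of factor process.

\begin{proposition}\label{P:design}
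Suppose that $\{\bm f_t\}$ is strongly mixing with coefficients decaying faster than every power, that $\sup_t\E\|\bm f_t\|^3<\infty$ and that $\inf_t\lambda_{\min}\{\E(\bm x_t\bm x_t')\}>0$. Suppose also that $\log N=o(T^{1/(4r+4)})$. For every $\eta>0$ there are $F,c_0,C_0$ such that Assumption \ref{A3} holds with probability at least $1-\eta$ for all large $T$.
\end{proposition}

We need $D$ independent estimators of $\bm\delta$, each with bias of order $KT^{-r}$. Splitting the sample in a fixed way would multiply the bias by $D^r$. We avoid this loss with a random split and a pilot fit.

Let $O$ be the set of retained odd dates, and let $\bm\iota=(1,0,\dots,0)'\in\mathbb R^{d+1}$. For $I\in\mathcal I$ and $t\in O\cap I$, define
\[
w_t=T^{-1}\bm z_{t,I}'\,\bm H(I,2,1)^{-1}\sum_{u\in I}\bm\iota\otimes\bm p_{u,I}.
\]
Thus $\sum_{t\in O}w_tR_{it}$ is the time average of a piecewise polynomial fit of $\alpha_i$. Let $E_j$ be the set of retained dates congruent to $2j$ modulo $2D$. For $t\in G\in\mathcal G$, the $j$th pilot fit is
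\[
\widetilde R^{(j)}_{it}=\bm z_{t,G}'\,\bm H(G,2D,2j)^{-1}\sum_{u\in E_j\cap G}\bm z_{u,G}R_{iu}.
\]
Draw labels $\pi_t$, $t\in O$, uniformly from $\{1,\dots,D\}$, independently of one another and of the data. Set
\begin{equation}\label{X}
X_{ji}=\frac{\sqrt T}{\sigma}\sum_{t\in O}w_t\Big\{\widetilde R^{(j)}_{it}+D\,1(\pi_t=j)\big(R_{it}-\widetilde R^{(j)}_{it}\big)\Big\}.
\end{equation}
The vectors $\bm X_j=(X_{j1},\dots,X_{jN})'$ use disjoint sets of dates, and each estimates $\bm\mu=\sqrt T\bm\delta/\sigma$.

\subsection{The Proposed Test}

For $1\le k\le D/2$, form $2k$ consecutive groups of $\lfloor D/(2k)\rfloor$ of the vectors $\bm X_j$, discarding any that remain. Let $\bm X^{(k)}_1,\dots,\bm X^{(k)}_{2k}$ be the group averages. Define
\[
U_k=\sum_{i=1}^N\prod_{l=1}^{2k}X^{(k)}_{li},\qquad
U_\infty=\max_{1\le i\le N}\big|\mathrm{med}(X_{1i},\dots,X_{Di})\big|,
\]
where the median is the $(D/2)$th order statistic. Put
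\[
\tau=KT^{1/2-r}/\sigma,\qquad W_k=k^k\sqrt N+N\tau^{2k}.
\]
The test $\phi_\Lambda$ rejects $H_0$ when
\begin{equation}\label{test}
U_\infty>\Lambda(\sqrt D+\tau)\qquad\text{or}\qquad U_k>\Lambda^kW_k\ \text{ for some }1\le k\le D/2.
\end{equation}
The statistic $U_k$ estimates $\sum_i\mu_i^{2k}$, and the two terms of $W_k$ allow for its noise and its bias.

Let $\mathcal P_0$ be the set of models satisfying Assumptions \ref{A1}--\ref{A2} and $H_0$. Let $\mathcal P_1(s,u)$ be the set of models satisfying the same assumptions and
\[
\|\bm\delta\|_0\le s,\qquad\|\bm\delta\|^2\ge u\,\sigma^2s/T .
\]
For $1\le s\le N$, define
\begin{equation}\label{psi}
A_k=k(\sqrt N/s)^{1/k},\qquad B_k=\tau^2(N/s)^{1/k},\qquad \psi(s)=\min_{k=1,2,\dots}(A_k+B_k).
\end{equation}

\begin{theorem}\label{T:upper}
Suppose that Assumption \ref{A3} holds. There are constants $\Lambda$ and $C_*$, depending only on $(r,d,F,c_0,C_0,\gamma)$, such that
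\[
\sup_{\mathcal P_0}\E\phi_\Lambda\le\gamma
\qquad\text{and}\qquad
\inf_{\mathcal P_1(s,\,C_*\psi(s))}\E\phi_\Lambda\ge1-\gamma\quad\text{for every }1\le s\le N.
\]
\end{theorem}

The expectations include the random labels. The test does not use $s$, and it pays no logarithmic price for this. It does use $r$, $K$ and $\sigma$. Some bound on the roughness is unavoidable: by Lemma \ref{L:embed}, if $K$ is unrestricted, constant alphas of any size are observationally equivalent to a null model.

\section{The Detection Boundary}\label{sec:bound}

\subsection{The Lower Bound and Its Phase Transitions}

For a possibly randomized test $\phi$, write
\[
\mathcal R(\phi;s,u)=\sup_{\mathcal P_0}\E\phi+\sup_{\mathcal P_1(s,u)}\E(1-\phi).
\]

\begin{theorem}\label{T:lower}
Suppose that Assumption \ref{A3}(ii) holds, and let $\eta\in(0,1)$. There is $c>0$, depending only on $(r,F,c_0,\eta)$, such that
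\[
\mathcal R(\phi;s,c\psi(s))\ge1-\eta
\]
for every test $\phi$ and every $1\le s\le N$. This remains true if the errors are known to be independent $\mathcal N(0,\sigma^2)$ variables.
\end{theorem}

Theorems \ref{T:upper} and \ref{T:lower} identify $\sigma^2s\psi(s)/T$ as the squared minimax separation, up to constants. The next result evaluates it.

\begin{proposition}\label{P:phase}
Let $N\to\infty$, with $\varrho$ and $\kappa$ fixed.
\begin{enumerate}
\item[(i)] If $\tau^2\sqrt N=O(1)$, then $\psi(s)\asymp\log(1+\sqrt N/s)$ uniformly in $s$. If $\tau^2\sqrt N\to\infty$, this fails at $s=N$.
\item[(ii)] Let $s\asymp N^{1-\varrho}$ with $0<\varrho<1/2$, and let $\tau^2\asymp N^{-\kappa}$ with $\kappa>0$. Put $\kappa_0=\infty$ and $\kappa_k=\varrho/k+(1/2-\varrho)/(k+1)$. Then $\psi(s)\asymp N^{-\omega}$, where, for $k=1,2,\dots$,
\[
\omega=\begin{cases}(1/2-\varrho)/k,&1/(2k)\le\kappa\le\kappa_{k-1},\\[2pt]
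\kappa-\varrho/k,&\kappa_k\le\kappa\le1/(2k).\end{cases}
\]
\item[(iii)] If $s\asymp N^{1-\varrho}$ with $0<\varrho<1/2$, and $\tau\asymp1$, then $\psi(s)\asymp(\log N/\log\log N)^{2\varrho}$.
\item[(iv)] If $s\asymp N^{1-\varrho}$ with $1/2<\varrho\le1$, then $\psi(s)\asymp\log N+\tau^2$.
\end{enumerate}
\end{proposition}

Suppose that $K\asymp\sigma$. By part (i), the constant-loading rate survives at all sparsity levels exactly when $N=O(T^{4r-2})$. In part (ii), $\kappa$ is the limit of $(2r-1)\log T/\log N$. The exponent is a staircase in $\kappa$, with infinitely many steps accumulating at zero. The statistic of order $2k$ is optimal for $\kappa_k\le\kappa\le\kappa_{k-1}$. On the flat part of this range, additional smoothness does not improve the rate. Part (iii) is the case $r=1/2$, where the boundary is a fractional power of $\log N/\log\log N$.

\subsection{The Existing Maximum-type and Sum-type Tests}

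We consider two classes of tests. In both, $g:\mathbb R^T\to\mathbb R$ is any measurable function and $\bm h\in\mathbb R^T$ is any vector. They may depend on $N$, $T$ and the factors.

The class $\mathcal T_{\rm Gram}$ consists of the tests that depend on the returns only through
\[
\max_ig(\bm R_{i\cdot})\qquad\text{and}\qquad\sum_{i=1}^N\bm R_{i\cdot}\bm R_{i\cdot}'.
\]
The studentized maximum of \citet{MFW} has the first form. The sum statistic of \citet{MLST}, its estimated center and its estimated variance are all functions of the $T\times T$ matrix on the right. Hence $\mathcal T_{\rm Gram}$ contains the Fisher, Cauchy and minimum-$p$ combinations of these two statistics, for any critical values and any spline basis chosen without using the returns.

The class $\mathcal T_k$ consists of the tests that depend on the returns only through
\[
\max_ig(\bm R_{i\cdot})\qquad\text{and}\qquad\sum_{i=1}^N(\bm h'\bm R_{i\cdot})^j,\quad j=1,\dots,2k+1.
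\]
For example, $\mathcal T_3$ contains the known-variance analogue of the combination of the $L_2$, $L_4$, $L_6$ and $L_\infty$ statistics of \citet{ZMF}.

\begin{theorem}\label{T:limits}
Suppose that Assumption \ref{A3}(ii) holds. Fix $\varrho,\eta\in(0,1)$ and $k\ge1$, and let $s=\lceil N^{1-\varrho}\rceil$. There are $c>0$ and $N_0$, depending only on $(r,F,c_0,\varrho,\eta,k)$, such that for $N\ge N_0$,
\begin{align*}
\mathcal R(\phi;s,c\min\{\log N,B_1\})&\ge1-\eta\qquad\text{for every }\phi\in\mathcal T_{\rm Gram},\\
\mathcal R(\phi;s,c\min\{\log N,B_k\})&\ge1-\eta\qquad\text{for every }\phi\in\mathcal T_k.
\end{align*}
\end{theorem}

In the setting of Proposition \ref{P:phase}(ii), we have $B_k\asymp N^{-(\kappa-\varrho/k)}$ and $\omega>0$. If $\kappa<\kappa_k$, then also
\[
\omega\ge\min\Big\{\frac{1/2-\varrho}{k+1},\ \kappa-\frac{\varrho}{k+1}\Big\}>\kappa-\frac\varrho k .
\]
Therefore every test in $\mathcal T_{\rm Gram}$ loses a power of $N$ when $0<\kappa<1/4+\varrho/2$, and every test in $\mathcal T_k$ does so when $0<\kappa<\kappa_k$. No fixed degree is sufficient for all $\kappa$. This does not contradict the theorems of \citet{MFW}, whose growth conditions place them in case (i) of Proposition \ref{P:phase} when the error covariance is well conditioned. Table \ref{tab} illustrates what happens outside that case.

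\begin{table}[ht]
\centering
\caption{Order of the smallest detectable root mean square alpha, $\|\bm\delta\|/\sqrt s$, when $N=T$, $s\asymp N^{3/4}$ and $K\asymp\sigma\asymp1$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
$r$&Optimal order $2k$&Minimax rate&Lower bound for $\mathcal T_{\rm Gram}$\\
\midrule
$3/4$&$2$&$T^{-5/8}$&$T^{-5/8}$\\
$5/8$&$4$&$T^{-9/16}$&$T^{-1/2}$\\
$7/12$&$6$&$T^{-13/24}$&$T^{-1/2}(\log T)^{1/2}$\\
$1/2$&$\asymp\log T/\log\log T$&$T^{-1/2}(\log T/\log\log T)^{1/4}$&$T^{-1/2}(\log T)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

Conditionally on the factor path, the detection boundary for average alphas is given by \eqref{psi}, and the test \eqref{test} attains it without knowledge of the sparsity. Combining a maximum with a sum is adequate, up to a logarithm, while the aggregate effect of time variation is below the noise. Beyond that point, higher cross-sectional moments can give polynomial gains.

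The results concern rates. We have not optimized the constants or studied finite-sample performance, and a sharp calibration of $U_k$ would be needed for routine use. Two theoretical questions also remain. One is the boundary under serially dependent errors. The other is the boundary when the loadings are nonrandom and the level is only required on average over factor paths. Theorem \ref{T:upper} gives an upper bound for that problem, but faster rates may be possible.

\section{Appendix}

In Section \ref{app:upper}, $C$ denotes a constant that depends only on $(r,d,F,c_0,C_0,\gamma)$ and may change from line to line. In particular, it does not depend on $k$.

\subsection{Proof of Theorem \ref{T:upper}}\label{app:upper}

\begin{proof}
Assumption \ref{A3}(i) implies
\begin{equation}\label{growth}
D^2\le\ell\le T,\qquad\ell^{2r}D^3\le T.\tag{A.1}
\end{equation}
Fix a model satisfying Assumptions \ref{A1}--\ref{A2}.

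\medskip\noindent\textbf{Step 1.} We show that there is a constant $C_1$ such that, for labels in an event of probability at least $1-\gamma/2$,
\begin{equation}\label{split}
\|\E(\bm X_j\mid\pi)-\bm\mu\|_\infty\le C_1\tau,\qquad\cov(\bm X_j\mid\pi)\preceq C_1D\,\bm I_N,\qquad1\le j\le D.\tag{A.2}
\end{equation}
Given the labels, the $\bm X_j$ are independent, since $\bm X_j$ uses only the dates in $E_j$ and the odd dates with label $j$.

\medskip\noindent\textbf{Step 1.1.} Consider the bias. Write $\bar R_{it}=\E R_{it}$. By Taylor's theorem, for each asset $i$ and interval $I$ there is a vector $\bm\lambda$ with
\begin{equation}\label{taylor}
|\alpha_i(t/T)-(\bm\iota\otimes\bm p_{t,I})'\bm\lambda|\le K(|I|/T)^r,\qquad
|\bar R_{it}-\bm z_{t,I}'\bm\lambda|\le CK(|I|/T)^r.\tag{A.3}
\end{equation}
The first bound holds for all $t\in I$ and the second for retained $t\in I$.

At retained dates, $\|\bm z_{t,I}\|\le C$, so regularity gives $|w_t|\le C/T$. By construction,
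\[
\sum_{t\in O\cap I}w_t\bm z_{t,I}=T^{-1}\sum_{u\in I}\bm\iota\otimes\bm p_{u,I}.
\]
Thus the polynomial parts in \eqref{taylor} cancel, and
\begin{equation}\label{base}
\Big|\sum_{t\in O}w_t\bar R_{it}-\delta_i\Big|\le CK\sum_{I\in\mathcal I}(|I|/T)^{1+r}\le CKT^{-r}.\tag{A.4}
\end{equation}

The pilot fit reproduces $\bm z_{t,G}'\bm\lambda$ exactly. At a retained date it has at most $2|G|/D$ weights, each of modulus at most $CD/|G|$. Hence $d_{it}^{(j)}=\bar R_{it}-\E\widetilde R_{it}^{(j)}$ satisfies $|d_{it}^{(j)}|\le CK(\ell/T)^r$ for $t\in O$. With $\xi_{tj}=D\,1(\pi_t=j)-1$,
\[
\frac{\sigma}{\sqrt T}\,\E(X_{ji}\mid\pi)=\sum_{t\in O}w_t\bar R_{it}+\sum_{t\in O}w_t\xi_{tj}d_{it}^{(j)}.
\]
The terms of the last sum are independent, centered and bounded by $CKD\ell^rT^{-r-1}$. Apply Hoeffding's inequality and a union bound over the $ND$ pairs $(i,j)$, noting that $\log(8ND/\gamma)\le2D$. With probability at least $1-\gamma/4$, all these sums have modulus at most
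\[
CKT^{-r}(\ell^{2r}D^3/T)^{1/2}\le CKT^{-r}.
\]
Together with \eqref{base}, this gives the first part of \eqref{split}.

\medskip\noindent\textbf{Step 1.2.} Consider the covariance. We can write $X_{ji}=\sigma^{-1}\sqrt T\sum_tv_{jt}R_{it}$ with weights that do not depend on $i$. Therefore $\cov(\bm X_j\mid\pi)\preceq T\sum_tv_{jt}^2\,\bm I_N$, and it suffices to prove $\sum_tv_{jt}^2\le CD/T$.

At odd dates, $v_{jt}=Dw_t1(\pi_t=j)$. The number of dates with label $j$ has mean and variance at most $T/D$. By Chebyshev's inequality and $D^2\le T$, all $D$ counts are at most $(1+\sqrt{8/\gamma})T/D$ with probability at least $1-\gamma/8$. On this event the odd dates contribute at most $CD/T$.

For $u\in E_j\cap G$,
\[
v_{ju}=-\bm z_{u,G}'\bm H(G,2D,2j)^{-1}\bm y_{Gj},\qquad\bm y_{Gj}=\sum_{t\in O\cap G}w_t\xi_{tj}\bm z_{t,G}.
\]
The even dates therefore contribute
\[
\sum_G\bm y_{Gj}'\bm H(G,2D,2j)^{-1}\bm y_{Gj}\le\frac{2D}{c_0\ell}\sum_G\|\bm y_{Gj}\|^2 .
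\]
Since $\E\xi_{tj}^2\le D$, we have $\E\sum_G\|\bm y_{Gj}\|^2\le CD/T$. The total of these contributions over $j$ has expectation at most $CD^3/(\ell T)\le CD/T$. By Markov's inequality, it is at most $CD/T$ with probability at least $1-\gamma/8$. This proves \eqref{split}.

From now on we condition on labels for which \eqref{split} holds. It remains to bound each conditional error probability by $\gamma/2$.

\medskip\noindent\textbf{Step 2.} We bound the level. Put $b=C_1\tau$. By Chebyshev's inequality, $|X_{ji}-\mu_i|>b+4\sqrt{C_1D}$ has probability at most $1/16$. The probability that this occurs for at least $D/2$ values of $j$ is at most $2^D16^{-D/2}=2^{-D}\le\gamma/(8N)$. Hence, for $\Lambda$ large enough,
\begin{equation}\label{med}
\Prob\big\{\big|U_\infty-\|\bm\mu\|_\infty\big|>\Lambda(\sqrt D+\tau)\big\}\le\gamma/8.\tag{A.5}
\end{equation}

Since $\lfloor D/(2k)\rfloor\ge D/(4k)$, the independent vectors $\bm X_l^{(k)}$ have bias at most $b$ in each coordinate and covariance at most $v\bm I_N$, where $v=4C_1k$. Note that $N(b^2+v)^{2k}\le C^kW_k^2$. Lemma \ref{L:var} gives
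\begin{equation}\label{var}
\var(U_k)\le\sum_{i=1}^N\{(|\mu_i|+b)^2+v\}^{2k}\le C^k\Big(\sum_{i=1}^N\mu_i^{4k}+W_k^2\Big).\tag{A.6}
\end{equation}
Under $H_0$, also $|\E U_k|\le Nb^{2k}\le C^kW_k$. Thus $\E U_k^2\le C^kW_k^2$ and
\[
\sum_k\Prob(U_k>\Lambda^kW_k)\le\sum_{k\ge1}(C/\Lambda^2)^k\le\gamma/4
\]
for $\Lambda$ large enough. Fix such a $\Lambda$. With \eqref{med}, the level is proved.

\medskip\noindent\textbf{Step 3.} We bound the power. Suppose that $\|\bm\mu\|_0\le s$ and $\|\bm\mu\|^2\ge C_*s\psi(s)$. If $\|\bm\mu\|_\infty>2\Lambda(\sqrt D+\tau)$, the conclusion follows from \eqref{med}. Otherwise $\|\bm\mu\|_\infty^2\le C(\log N+\tau^2)$. Since $(\tfrac12\log N)^k/k!\le\sqrt N$, this implies
\begin{equation}\label{sup}
\|\bm\mu\|_\infty^{2k}\le C^kW_k\qquad\text{for every }k\ge1.\tag{A.7}
\end{equation}

There is a $k\le D/2$ with $A_k+B_k\le e\psi(s)$. Indeed, put $k_0=D/2\ge\log N$. For $j>k_0$ we have $A_j\ge e^{-1/2}k_0$ and $B_j\ge\tau^2$, whereas $A_{k_0}\le e^{1/2}k_0$ and $B_{k_0}\le e\tau^2$. Fix such a $k$ and put $Q=\sum_i\mu_i^{2k}$. By Jensen's inequality and the identity $s(A_k^k+B_k^k)=W_k$,
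\begin{equation}\label{Q}
Q\ge s(\|\bm\mu\|^2/s)^k\ge(C_*/e)^kW_k.\tag{A.8}
\end{equation}

If $|\mu_i|\ge2b$, the $2k$ means $\E X_{li}^{(k)}$ have the same sign, and their product is at least $(\mu_i/2)^{2k}$. Otherwise their product is at least $-(3b)^{2k}$, and $(\mu_i/2)^{2k}\le(3b)^{2k}$. Consequently,
\[
\E U_k\ge4^{-k}Q-2N(3b)^{2k}\ge4^{-k}Q-C^kW_k.
\]
For $C_*$ large, \eqref{Q} yields $Q\ge W_k$ and $\E U_k-\Lambda^kW_k\ge4^{-k}Q/2$. Also, \eqref{var} and \eqref{sup} yield $\var(U_k)\le C^kW_kQ$. By Chebyshev's inequality,
\[
\Prob(U_k\le\Lambda^kW_k)\le C^kW_k/Q\le(eC/C_*)^k\le\gamma/2
\]
once $C_*$ is large enough.
\end{proof}

\subsection{Proof of Proposition \ref{P:design}}

\begin{proof}
Let $\lambda_0=\inf_t\lambda_{\min}\{\E(\bm x_t\bm x_t')\}$, and let $\lambda_1>0$ be the smallest eigenvalue of $\int_0^1\bm p(u)\bm p(u)'du$. By the moment bound, we can choose $F$ so that $\E\{\bm x_t\bm x_t'1(\|\bm f_t\|\le F)\}\succeq(\lambda_0/2)\bm I_{d+1}$ for all $t$.

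Consider a triple $(I,m,l)$ and put $n=|I|/m$. The arguments of the corresponding vectors $\bm p_{t,I}$ form a grid of mesh $1/n$ in $[0,1)$. Riemann summation shows that $\lambda_{\min}\{\E\bm H(I,m,l)\}\ge\lambda_0\lambda_1n/4$ when $n$ exceeds a fixed constant. Each entry of $\bm H-\E\bm H$ is a sum of at most $n+1$ bounded, centered, strongly mixing variables. With $c_0=\lambda_0\lambda_1/8$, Lemma \ref{L:mix} and Markov's inequality give, for every integer $p\ge2$,
\begin{equation}\label{irr}
\Prob\{(I,m,l)\text{ is not regular}\}\le C_p(|I|/m)^{-p}.\tag{A.9}
\end{equation}
Small values of $n$ are covered by enlarging $C_p$.

Part (i) of the assumption holds for large $T$. For part (iii), fix any partition with lengths in $[\ell,3\ell]$. There are at most $T$ triples to check, and each has $|G|/(2D)\ge\ell^{1/2}/2$. By \eqref{irr} with $p>4r+4$, all are regular with probability tending to one.

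For part (ii), call $I$ regular if $(I,2,1)$ is. Bisect $\{1,\dots,T\}$ repeatedly, as evenly as possible, down to single dates. This gives a fixed tree with fewer than $2T$ nodes, whose root is regular with probability tending to one. Starting at a regular root, split a node whenever both its children are regular, and let $\mathcal I$ consist of the nodes where splitting stops. A single date is never regular, because its matrix has rank at most one. Thus every $I\in\mathcal I$ is regular and has an irregular child of length at least $|I|/3$.

By \eqref{irr} with $p\ge1+r$, each node contributes at most a constant to the expectation of $\sum_{I\in\mathcal I}|I|^{1+r}$. This expectation is therefore $O(T)$, and Markov's inequality provides $C_0$.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

\begin{proof}
We use the Gaussian models of Lemma \ref{L:embed}, indexed by $(\bm\mu,\bm b)$ with $\|\bm b\|_\infty\le\bar b=c_1\tau$. In these models the variables
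\[
Y_i=\frac1{\sigma\sqrt T}\sum_{t=1}^TR_{it}\sim\mathcal N(\vartheta_i,1),\qquad\bm\vartheta=\bm\mu+\bm b,
\]
are independent and sufficient. The null hypothesis is $\bm\mu=\bm0$. We use the bound $\mathrm{TV}\le\sqrt{\chi^2}/2$ between total variation distance and chi-squared divergence.

\medskip\noindent\textbf{Step 1.} Suppose that $s<16/\eta$. Taking $k=\lceil\log N\rceil$ in \eqref{psi} shows that $s\psi(s)\le C_\eta(\log N+\tau^2)$.

A vector $\bm\mu$ with a single nonzero entry equal to $\bar b$ cannot be detected, since $(\bm\mu,\bm0)$ and $(\bm0,\bm\mu)$ give the same law. Next, place a single entry $a$ at a uniformly chosen position, with $a^2=\log(1+\eta^2N)\ge\eta^2\log N$, and take $\bm b=\bm0$. The chi-squared divergence of this mixture from $\mathcal N(\bm0,\bm I_N)$ is $(e^{a^2}-1)/N=\eta^2$. Since $\max\{\bar b^2,\eta^2\log N\}\ge cs\psi(s)$ for small $c$, the claim follows in this case.

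\medskip\noindent\textbf{Step 2.} Suppose that $s\ge16/\eta$. The ratio $B_j/A_j=\tau^2N^{1/(2j)}/j$ is nonincreasing in $j$ and tends to zero. Let $k$ be the largest index with $B_k>A_k$, and let $k=0$ if there is none. Then
\begin{equation}\label{cross}
\psi(s)\le2A_j\ \text{ for all }j>k,\qquad\psi(s)\le2B_k\ \text{ if }k\ge1.\tag{A.10}
\end{equation}
Put $a^2=c_2\psi(s)$ and $\epsilon=s/(2N)$, where $c_2\le c_1^2/8$ is chosen below.

If $a\le\bar b$, a vector with $s$ entries equal to $a$ cannot be detected, as in Step 1. Assume that $a>\bar b$. When $k\ge1$, \eqref{cross} gives
\[
\epsilon(4a^2/\bar b^2)^k\le\epsilon(B_k/\tau^2)^k=1/2.
\]
So Lemma \ref{L:match} supplies measures $\nu_0$ and $\nu_1$. Under the null prior, draw the $b_i$ independently from $\nu_0$ and put $\bm\mu=\bm0$. Under the alternative prior, draw the $\vartheta_i$ independently from $\nu_1$. Put $(\mu_i,b_i)=(\vartheta_i,0)$ if $|\vartheta_i|=a$, and $(\mu_i,b_i)=(0,\vartheta_i)$ otherwise.

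Then $\|\bm\mu\|_0$ is binomial with mean $s/2$. By Chebyshev's inequality it lies in $[s/4,s]$ except with probability $8/s\le\eta/2$. On that event the model belongs to $\mathcal P_1(s,c_2\psi(s)/4)$.

\medskip\noindent\textbf{Step 3.} Let $\varphi$ be the standard normal density, and let $g_l=\nu_l*\varphi$. We have $g_0\ge\varphi/2$ and $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{xx'}$. Hence
\[
\chi^2(g_1,g_0)\le2\int\frac{(g_1-g_0)^2}{\varphi}
=2\sum_{j\ge0}\frac1{j!}\Big\{\int x^jd(\nu_1-\nu_0)\Big\}^2
\le2\epsilon^2\sum_{j>k}\frac{(4a^2)^{2j}}{(2j)!}.
\]
Using $(2j)!\ge(2j/e)^{2j}$ and \eqref{cross}, we obtain
\[
N\chi^2(g_1,g_0)\le\frac{s^2}{2N}\sum_{j>k}\Big(\frac{2ea^2}j\Big)^{2j}\le\frac12\sum_{j\ge1}(4ec_2)^{2j}.
\]
Choose $c_2$ so that the right side is at most $\log(1+\eta^2)$. The two product laws of $(Y_1,\dots,Y_N)$ then have chi-squared divergence at most $\eta^2$, so their total variation distance is at most $\eta/2$. With Step 2, this gives $\mathcal R(\phi;s,c_2\psi(s)/4)\ge1-\eta$.
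\end{proof}

\subsection{Proof of Proposition \ref{P:phase}}

\begin{proof}
(i) Put $x=\sqrt N/s$. For every $k$,
\[
\log(1+x)\le k\log(1+x^{1/k})\le A_k.
\]
The reverse inequality holds up to a constant with $k=1$ if $x\le e$, and with $k=\lceil\log x\rceil$ otherwise. Moreover, $B_k/A_k\le\tau^2\sqrt N$. This proves the first claim. The second follows from $\psi(N)\ge\tau^2$.

In the remaining cases, uniformly in $k$,
\begin{equation}\label{AB}
A_k\asymp kN^{-(1/2-\varrho)/k},\qquad B_k\asymp\tau^2N^{\varrho/k}.\tag{A.11}
\end{equation}

(ii) Put $\omega=\sup_k\min\{(1/2-\varrho)/k,\ \kappa-\varrho/k\}$. This supremum is positive and is attained at a fixed $k$, so $\psi(s)\asymp N^{-\omega}$. The second term in the minimum is the smaller one exactly when $\kappa<1/(2k)$. Thus $\omega=1/2-\varrho$ for $\kappa\ge1/2$. For $1/(2k+2)\le\kappa\le1/(2k)$,
\[
\omega=\max\{\kappa-\varrho/k,\ (1/2-\varrho)/(k+1)\},
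\]
and the two terms agree at $\kappa=\kappa_k$.

(iii) The first expression in \eqref{AB} increases in $k$ and the second decreases. Let $k$ be the least integer with $k\ge N^{1/(2k)}$. Then $k\sim\log N/(2\log\log N)$, and
\[
k\ge N^{1/(2k)}\ge(k-1)\exp\Big\{-\frac{\log N}{2k(k-1)}\Big\}=k\{1-o(1)\}.
\]
At this $k$ both expressions are of order $k^{2\varrho}$. By monotonicity, so is $\psi(s)$.

(iv) We have $kN^{(\varrho-1/2)/k}\ge(\varrho-1/2)\log N$ and $B_k\ge\tau^2$. The choice $k=\lceil\log N\rceil$ gives the matching upper bound.
\end{proof}

\subsection{Proof of Theorem \ref{T:limits}}

\begin{proof}
Take $k=1$ when treating $\mathcal T_{\rm Gram}$. We may assume that $\tau\le1/\log N$. Indeed, reducing $K$ to achieve this shrinks both hypotheses, and it leaves $\min\{\log N,B_k\}$ unchanged for large $N$. Use the models of Lemma \ref{L:embed}, with $\bar b=c_1\tau$ and $\bm\vartheta=\bm\mu+\bm b$. Put
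\[
n=\lceil\eta N/100\rceil,\qquad c_2=\min\{\varrho^2/4,\ c_1^2\eta/400\},\qquad a^2=c_2\min\{\log N,B_k\}.
\]
If $a\le\bar b$, the claim follows as in the proof of Theorem \ref{T:lower}. Assume that $a>\bar b$. All $o(1)$ terms below refer to $N\to\infty$ and are uniform in $g$, $\bm h$, $T$ and $\tau$.

\medskip\noindent\textbf{Step 1.} We show that the maximum ignores the first $2n$ assets. Suppose that $\vartheta_i=0$ for $i>2n$, that at most $s$ entries of $\bm\vartheta$ have modulus $a$, and that all others have modulus at most $\bar b$. For $i\le2n$, let
\[
\mathcal E_i=\Big\{g(\bm R_{i\cdot})>\max_{l>2n}g(\bm R_{l\cdot})\Big\}.
\]
If $\vartheta_i=0$, exchangeability gives $\Prob(\mathcal E_i)\le1/(N-2n+1)\le2/N$. In general, the likelihood ratio of row $i$ relative to $\vartheta_i=0$ has $L^p$ norm $e^{(p-1)\vartheta_i^2/2}$. By H\"older's inequality, for $p>1$,
\[
\Prob(\mathcal E_i)\le\frac2N\exp\Big(\frac{p\vartheta_i^2}2+\frac{\log N}p\Big).
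\]
For $|\vartheta_i|\le\bar b$, take $p=\log N$ to get $2e^2/N$. For $|\vartheta_i|=a$, take $p=2/\varrho$ to get $2N^{-1+3\varrho/4}$. It follows that
\[
\Prob\Big(\bigcup_{i\le2n}\mathcal E_i\Big)\le4e^2n/N+2sN^{-1+3\varrho/4}\le0.3\eta+o(1).
\]
We may therefore replace the maximum by the maximum over $i>2n$, at a total cost of $0.6\eta+o(1)$ in the two error probabilities.

In the constructions below, the rows $i>2n$ have the same law under both hypotheses and are independent of the other rows. It thus suffices to show that the Gram matrix, or the vector of power sums, of the first $2n$ rows has laws at total variation distance $o(1)$ under the two hypotheses.

\medskip\noindent\textbf{Step 2.} Consider $\mathcal T_{\rm Gram}$. Under the null, let $b_i=a\sqrt{s/n}$ for $i\le n$, with all other parameters zero. This is allowed because $a^2s/n\le c_2\tau^2N/n\le\bar b^2$. Under the alternative, let $\mu_i=a$ for $i\le s$, with all other parameters zero. Here $s\le n$ for large $N$.

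The two vectors $(\vartheta_1,\dots,\vartheta_n)'$ have equal length, so an orthogonal $n\times n$ matrix maps one to the other. Applied to the first $n$ rows of returns, this matrix preserves both the law of the errors and $\sum_{i\le n}\bm R_{i\cdot}\bm R_{i\cdot}'$. The Gram matrix of the first $2n$ rows therefore has exactly the same law under the two hypotheses.

\medskip\noindent\textbf{Step 3.} Consider $\mathcal T_k$. With $\epsilon=s/(2n)$,
\[
\epsilon(4a^2/\bar b^2)^k\le\frac N{2n}\Big(\frac\eta{100}\Big)^k\le\frac12.
\]
Take $\nu_0,\nu_1$ from Lemma \ref{L:match}. Use them for the first $n$ assets as in Step 2 of the proof of Theorem \ref{T:lower}, and give the other assets zero parameters. Under the alternative prior, $s/4\le\|\bm\mu\|_0\le s$ with probability $1-o(1)$. On this event Step 1 applies and the model lies in $\mathcal P_1(s,a^2/4)$.

The case $\bm h=\bm0$ is trivial, so rescale to $\|\bm h\|=1/\sigma$. Then $\bm h'\bm R_{i\cdot}=\zeta_i+c_h\vartheta_i$, where the $\zeta_i$ are independent standard normal variables and $|c_h|\le1$. Let $\bm P(y)=(y,\dots,y^{2k+1})'$. Under prior $l\in\{0,1\}$, the power sums of the first $2n$ rows equal $\bm V_l+\bm V$, where
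\[
\bm V_l=\sum_{i\le n}\bm P(\zeta_i+c_h\vartheta_i^{(l)}),\qquad\bm V=\sum_{n<i\le2n}\bm P(\zeta_i).
\]
Construct $\bm V_0$ and $\bm V_1$ with the same $\zeta_i$ and independent draws $\vartheta_i^{(l)}\sim\nu_l$. Moment matching gives $\E(\bm V_1-\bm V_0)=\bm0$. Hence, with $C_k$ depending only on $k$,
\[
\E\|\bm V_1-\bm V_0\|^2\le C_kn\sum_{l=0}^1\int(x^2+x^{4k+2})\,d\nu_l=o(n).
\]
The last step uses $\bar b\to0$, $\epsilon=O(N^{-\varrho})$ and $a^2\le\log N$.

The vector $\bm P(\zeta_1)$ has a nonsingular covariance matrix. A sum of $2k+1$ independent copies has a density, since the Jacobian of the power sum map is a nonzero multiple of a Vandermonde determinant. By Lemma \ref{L:clt}, $(\bm V-\E\bm V)/\sqrt n$ converges in total variation to a nonsingular normal law. A shift of size $o(\sqrt n)$ thus changes the law of $\bm V$ by $o(1)$ in total variation. Since $\bm V$ is independent of $(\bm V_0,\bm V_1)$, the laws of $\bm V_0+\bm V$ and $\bm V_1+\bm V$ are at distance $o(1)$.

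In both cases the risk is at least $1-0.6\eta-o(1)$, with $c=c_2/4$.
\end{proof}

\subsection{Some useful facts}

\begin{lemma}\label{L:var}
Let $\bm Z_1,\dots,\bm Z_J\in\mathbb R^N$ be independent, with $|\E Z_{li}|\le m_i$ and $\cov(\bm Z_l)\preceq v\bm I_N$. Then
\[
\var\Big(\sum_{i=1}^N\prod_{l=1}^JZ_{li}\Big)\le\sum_{i=1}^N(m_i^2+v)^J.
\]
\end{lemma}

\begin{proof}
For nonempty $S\subset\{1,\dots,J\}$, let $\bm\Gamma_S$ be the entrywise product of the matrices $\cov(\bm Z_l)$, $l\in S$. Let $\bm u_S$ have entries $\prod_{l\notin S}\E Z_{li}$. Expanding the second moment shows that the variance equals $\sum_{S\ne\emptyset}\bm u_S'\bm\Gamma_S\bm u_S$. The matrix $\bm\Gamma_S$ is a principal submatrix of the corresponding Kronecker product, so $\bm\Gamma_S\preceq v^{|S|}\bm I_N$. The binomial theorem completes the proof.
\end{proof}

\begin{lemma}\label{L:embed}
Under Assumption \ref{A3}(ii), there is $c_1=c_1(r,F,c_0)\in(0,1]$ with the following property. For all $\bm\mu,\bm b\in\mathbb R^N$ with $\|\bm b\|_\infty\le c_1\tau$, there is a model satisfying Assumptions \ref{A1}--\ref{A2} in which $\bm\delta=\sigma\bm\mu/\sqrt T$ and
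\[
R_{it}=\sigma(\mu_i+b_i)/\sqrt T+e_{it},
\]
with independent $\mathcal N(0,\sigma^2)$ errors.
\end{lemma}

\begin{proof}
One coordinate of $\bm z_{t,I}$ is the first factor $f_{1t}$. By regularity, the sum of $f_{1t}^2$ over retained dates is at least $c_0T/2$. Hence
\[
m=\frac1T\sum_{t=1}^T\frac{f_{1t}^2}{1+f_{1t}^2}\ge\frac{c_0}{2(1+F^2)}.
\]
Set the loadings on the other factors to zero, and prescribe
\[
\beta_{i1}(t/T)=\frac{\sigma b_i}{m\sqrt T}\,\frac{f_{1t}}{1+f_{1t}^2},\qquad
\alpha_i(t/T)=\frac{\sigma(\mu_i+b_i)}{\sqrt T}-\beta_{i1}(t/T)f_{1t}.
\]
The expected returns and the average alphas are then as claimed. Apart from the constant term in $\alpha_i$, the prescribed values have modulus at most $c_1KT^{-r}/m$.

Let $\chi$ be a fixed smooth function supported in $(-1/2,1/2)$, with $\chi(0)=1$. Values $y_1,\dots,y_T$ are interpolated by $u\mapsto\sum_ty_t\chi(Tu-t)$. The supports are disjoint, so this function satisfies Assumption \ref{A1} with constant $C_rT^r\max_t|y_t|$. Take $c_1=\min\{1,\ c_0/(2C_r(1+F^2))\}$.
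\end{proof}

The loading in this proof responds slightly to the size and sign of the factor return. That such option-like exposure distorts measured performance is a familiar observation \citep{JK}.

\begin{lemma}\label{L:match}
Let $a>\bar b\ge0$ and $0<\epsilon\le1/2$, and let $k\ge0$ be an integer. If $k\ge1$, assume that $\bar b>0$ and $\epsilon(4a^2/\bar b^2)^k\le1/2$. There are symmetric probability measures $\nu_0$ and $\nu$ on $[-\bar b,\bar b]$, with $\nu_0(\{0\})\ge1/2$, such that
\[
\nu_1=(1-\epsilon)\nu+\epsilon(\Delta_a+\Delta_{-a})/2
\]
has the same moments as $\nu_0$ up to order $2k+1$. Moreover, $|\int x^{2j}d(\nu_1-\nu_0)|\le\epsilon(4a^2)^j$ for $j>k$.
\end{lemma}

\begin{proof}
For $k=0$, take $\nu_0=\nu=\Delta_0$. For $k\ge1$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. Let $y_0,\dots,y_k$ be the extremal points of $\mathrm{Ch}_k(2y/\bar b^2-1)$ on $[0,\bar b^2]$, and let $L_0,\dots,L_k$ be their Lagrange basis polynomials. Define
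\[
\lambda=\sum_{l=0}^kL_l(a^2)\,(\Delta_{\sqrt{y_l}}+\Delta_{-\sqrt{y_l}})/2.
\]
Interpolation gives $\int x^{2j}d\lambda=a^{2j}$ for $0\le j\le k$. Because $a^2>\bar b^2$, the signs of the $L_l(a^2)$ alternate in the same way as the extremal values. The total variation of $\lambda$ is therefore
\[
\sum_l|L_l(a^2)|=\mathrm{Ch}_k(2a^2/\bar b^2-1)\le(4a^2/\bar b^2)^k.
\]
Write $\lambda=\lambda_+-\lambda_-$, where the two parts have masses $m_+$ and $m_+-1$. Then $\epsilon m_+\le1/2$. Set
\[
\nu_0=\epsilon\lambda_++(1-\epsilon m_+)\Delta_0,\qquad(1-\epsilon)\nu=\epsilon\lambda_-+(1-\epsilon m_+)\Delta_0.
\]
Both $\nu_0$ and $\nu$ are symmetric probability measures, and $\nu_1-\nu_0=\epsilon\{(\Delta_a+\Delta_{-a})/2-\lambda\}$. This proves the equality of moments. For $j>k$, we have $|\int x^{2j}d\lambda|\le(4a^2/\bar b^2)^k\bar b^{2j}\le4^ka^{2j}$, and $1+4^k\le4^j$.
\end{proof}

\begin{lemma}\label{L:mix}
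Let $Z_1,Z_2,\dots$ be centered, with $|Z_t|\le1$ and strong mixing coefficients bounded by a sequence that decays faster than every power. For each integer $p\ge2$, $\E(\sum_{t=1}^nZ_t)^{2p}\le C_pn^p$, where $C_p$ depends only on $p$ and that sequence.
\end{lemma}

\begin{proof}
This is a special case of Theorem 2.2 in \citet{Rio}.
\end{proof}

\begin{lemma}\label{L:clt}
Consider independent, identically distributed random vectors with a finite nonsingular covariance matrix. If some partial sum has a density, the standardized partial sums converge to the standard normal law in total variation.
\end{lemma}

\begin{proof}
This is the theorem of \citet{Prok}. See \citet{BC} for the multivariate form.
\end{proof}

\end{document}
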